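# THE OPTIMAL ASYMPTOTIC CONSTANT FOR DETERMINISTIC RESOLVENT METHODS IN $L_p$, AND A LIMIT TO IMPROVING THE SHRINKING PROJECTION METHOD OF PROXIMAL-TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liou's shrinking projection method solves generalized equilibrium problems and monotone inclusions by evaluating resolvents built from the normalized duality mapping $J$. We determine how much any deterministic method can extract from such evaluations in an infinite-dimensional $L_p$ space, $1<p<\infty$. Consider generalized equilibrium problems having a solution $w$ with $\phi(w,x_0)\le R$, where $\phi$ is the Lyapunov functional and the starting point $x_0$ is arbitrary. The least worst-case restricted gap after $N$ evaluations with constant step $r$ is $(\vartheta_p+o(1))R/(2rN)$. Here $\vartheta_p\in[1/2,1)$ is the extreme relative position of the intermediate point in the mean value theorem for $|t|^p$. As an application, for constant steps, no deterministic method improves the bound $R/N$ on the least proximal residual of Liou's algorithm by more than the factor $\min\{p,p/(p-1)\}/\vartheta_p$. This factor tends to $1$ as $p\to1$ and as $p\to\infty$.

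2020 *Mathematics Subject Classification*: 47J25, 47H05, 49J40, 90C60.

*Key words and phrases*: Generalized equilibrium problem, Maximal monotone operator, Shrinking projection method, Oracle complexity, Over-relaxation, Duality mapping.

## 1. INTRODUCTION

Throughout, $E$ is a real, uniformly smooth and uniformly convex Banach space, $J:E\to E^*$ is its normalized duality mapping, and
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
For a nonempty closed convex set $C\subset E$, the generalized projection $\Pi_Cx$ minimizes $\phi(\cdot,x)$ over $C$ [2]. Take a mapping $A:C\to E^*$ that is inverse-strongly monotone, meaning that $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ for some $\alpha>0$. Take also $f:C\times C\to\mathbb R$ such that, for all $x,y,z\in C$,

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

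With $F(x,y)=f(x,y)+\langle Ax,y-x\rangle$, the generalized equilibrium problem asks for a point of
$$EP=\{u\in C: F(u,y)\ge0\ \text{ for all } y\in C\}.\tag{1.1}$$
For $r>0$ and $x\in E$ there is exactly one $u=K_rx\in C$ with
$$rF(u,y)+\langle y-u,Ju-Jx\rangle\ge0\quad\text{for all }y\in C;\tag{1.2}$$
see [14, Proposition 2.1] and [21]. The resolvent of a maximal monotone operator $T:E\to2^{E^*}$ is $J_r=(J+rT)^{-1}J$.

Building on the algorithms of Solodov and Svaiter [20] and of Kamimura and Takahashi [9], Liou obtained the following result.

**Theorem 1.1.** (Liou [14, Theorem 3.1]). *Let $S,\widetilde S:C\to C$ be relatively nonexpansive, with $S$ uniformly continuous, and suppose that $\Omega=EP\cap\operatorname{Fix}S\cap\operatorname{Fix}\widetilde S\cap T^{-1}0\neq\emptyset$. Starting from $x_0\in C_0=C$, define*
$$\begin{cases}
\widetilde x_n=J_{r_n}x_n,\qquad u_n=K_{r_n}\widetilde x_n,\\
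z_n=J^{-1}(\alpha_nJu_n+(1-\alpha_n)JSu_n),\\
y_n=J^{-1}(\beta_nJu_n+(1-\beta_n)J\widetilde Sz_n),\\
C_{n+1}=\{v\in C_n:\phi(v,y_n)\le\beta_n\phi(v,u_n)+(1-\beta_n)\phi(v,z_n)\le\phi(v,\widetilde x_n),\\
\qquad\qquad\ \ \langle v-\widetilde x_n,Jx_n-J\widetilde x_n\rangle\le0\},\\
D_{n+1}=\{v\in C:\langle v-x_n,Jx_0-Jx_n\rangle\le0\},\\
x_{n+1}=\Pi_{C_{n+1}\cap D_{n+1}}x_0,
\end{cases}\tag{1.3}$$
*where $r_n>0$ and $\alpha_n,\beta_n\in[0,1]$. If $r_n$, $\alpha_n(1-\alpha_n)$ and $\beta_n(1-\beta_n)$ have positive lower limits, then $x_n\to\Pi_\Omega x_0$ strongly.*

The hypotheses of theorems of this type can be weakened; see Kimura and Takahashi [11]. We ask instead how far the efficiency can be improved, allowing (1.3) to be replaced by any algorithm that uses the same resolvents.

A *deterministic $N$-step method* is given $C$, $x_0\in C$, $R>0$ and the steps $r_1,\dots,r_N$. It successively selects queries $x_1,\dots,x_N\in E$, receives $K_{r_n}x_n$ after each, and returns a point $\hat x\in C$. Its choices may be arbitrary functions of the data received so far. We call $(C,x_0,f,A)$ *admissible* if some $w\in EP$ satisfies $\phi(w,x_0)\le R$. The error is measured by the restricted gap (cf. [17])
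$$\operatorname{Gap}_R(\hat x)=\sup\{F(z,\hat x):z\in C,\ \phi(z,x_0)\le R\}.$$
For admissible data it is nonnegative and vanishes on $EP$. For a constant step $r$, put
$$\mathcal G_N=\inf_{\text{methods}}\ \sup_{\text{admissible data}}\operatorname{Gap}_R(\hat x).$$

Averaging the proximal iterates gives the standard estimate $\mathcal G_N\le R/(2rN)$; cf. [15]. In Hilbert space, over-relaxation gains a factor of up to two, and Gu and Yang [6] found the exact worst case of the averaged relaxed algorithm. Lower bounds of order $1/N$ for first-order saddle point methods are in [18]. For the residual of an unconstrained inclusion in Hilbert space, the accelerated methods of Kim [10] and Lieder [13] are exactly optimal, by Park and Ryu [19]; see also [8].

Less is known in other geometries. The lower bounds in [1, 7], for minimization in entropic and $\ell_p$ geometry, concern the order of convergence. Dragomir, Taylor, d'Aspremont and Bolte [5] showed that the Bregman gradient method is optimal within a factor of two, but the Bregman kernel is part of their hard instance. The kernel is also specially constructed in the tightness example for the Bregman proximal point method in [22]. We know of no earlier determination of the optimal constant for resolvent methods in a prescribed non-Hilbert space.

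We determine it for every infinite-dimensional $L_p$ space, $1<p<\infty$. Let $\vartheta_p$ be the least number $\vartheta$ such that $h(t)=|t|^p/p$ satisfies
$$h(b)-h(a)\le(b-a)\,h'\big(a+\vartheta(b-a)\big)\quad\text{for all }a,b\in\mathbb R.\tag{1.4}$$
In Section 3 we prove that
$$\mathcal G_N\ge\frac{\vartheta_pR}{2rN}\quad\text{for every }N,\qquad\lim_{N\to\infty}N\mathcal G_N=\frac{\vartheta_pR}{2r}.$$
For example, $\vartheta_2=1/2$ and $\vartheta_4=\vartheta_{4/3}=0.6966\ldots$. The limit is approached by averaging $Jx_n$ and $JK_rx_n$ as in (1.3), but with a negative weight on $Jx_n$.

Section 4 returns to (1.3). Its least residual $\phi(\widetilde x_n,x_n)$ in $N$ steps is at most $R/N$. We show that, for constant steps, no deterministic method improves this by more than the factor $\min\{p,q\}/\vartheta_p\le4$, where $1/p+1/q=1$. No improvement of the constant is valid in all $L_p$ spaces at once.

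The lower bounds use a resisting oracle in the sense of Nemirovsky and Yudin [16]. Lemma 2.3 is a quantitative form of the Debrunner–Flor extension argument [4], and Lemma 2.4 adapts the saddle functions of Krauss [12]. The idea that an asymmetry constant of the kernel permits longer Bregman steps appears in [3], for a different constant and for gradient methods.

## 2. PRELIMINARIES

We use two standard properties of $\phi$:
$$(\|x\|-\|y\|)^2\le\phi(x,y),\tag{2.1}$$
$$\phi(z,x)=\phi(z,y)+\phi(y,x)+2\langle z-y,Jy-Jx\rangle.\tag{2.2}$$
A family of pairs $(y_i,v_i)$ is *monotone* if $\langle y_i-y_k,v_i-v_k\rangle\ge0$ for all $i,k$.

Fix $1<p<\infty$ and put
$$j(t)=h'(t)=|t|^{p-1}\operatorname{sgn}t,\qquad d(b,a)=h(b)-h(a)-(b-a)j(a).$$
On vectors, $j$ acts coordinatewise and $d$ is summed over the coordinates. In $L_p$ we have $Jx=\|x\|^{2-p}j(x)$ for $x\ne0$.

For $a\ne b$, let $\vartheta(a,b)\in(0,1)$ be the value of $\vartheta$ giving equality in (1.4). Thus $\vartheta_p=\sup\vartheta(a,b)$.

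**Lemma 2.1.**

(i) *$\vartheta_2=1/2$. If $p\ne2$, then $1/2<\vartheta_p<1$, and $\vartheta(a,b)=1-\vartheta_p$ for some $a<b$.*

(ii) *$\vartheta_p=\vartheta_q$.*

(iii) *$\vartheta_p\to1$ as $p\to1$ and as $p\to\infty$.*

*Proof.* (i) For $p=2$ we have $\vartheta(a,b)\equiv1/2$. In general, $\vartheta(a,b)$ is unchanged when $(a,b)$ is multiplied by a nonzero number, and $\vartheta(b,a)=1-\vartheta(a,b)$. So its range is that of the continuous function $a\mapsto\vartheta(a,a+1)$, and this range is symmetric about $1/2$. The function tends to $1/2$ as $|a|\to\infty$. Also $\vartheta(0,1)=p^{-1/(p-1)}$, which differs from $1/2$ when $p\ne2$. Hence both extremes are attained.

(ii) Let $h^*(\xi)=|\xi|^q/q$ and $\lambda>0$, and consider
$$\Phi=h(z)+h^*(\xi)-z\xi-\lambda(z-y)(j(y)-\xi).$$
Its minimum over $\xi$ is $h(z)-h(b)+(b-z)j(y)$, where $b=z+\lambda(y-z)$. So $\Phi\ge0$ everywhere if and only if $1/\lambda\ge\vartheta_p$. Interchanging $(h,z,y)$ with $(h^*,\xi,j(y))$ leaves $\Phi$ unchanged. The same condition is therefore equivalent to $1/\lambda\ge\vartheta_q$.

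(iii) This follows from $\vartheta_p\ge p^{-1/(p-1)}$ and (ii). ■

The next lemma is what makes the lower bound sharp.

**Lemma 2.2.** *Let $\lambda>1/\vartheta_p$ and $0<\theta\le1$. There are real numbers $a<c<b$ with*
$$(c-a)(j(c)-j(a))<\theta^2,\qquad(b-c)(j(c)-j(a))>2\theta-\theta^2,\qquad d(b,a)<\lambda.\tag{2.3}$$

*Proof.* Put $t_0=1-\vartheta_p$. For $a<c<b$, call $t=(c-a)/(b-a)$ the *ratio* of the triple, and set
$$\kappa(a,c,b)=\frac{j(c)-j(a)}{c-a}\cdot\frac{(b-a)^2}{d(b,a)}.$$
Both quantities are invariant under positive dilations.

**Step 1.** *Every $t_1\in(0,t_0]$ is the ratio of a triple with $\kappa\ge1/t_0$.*

If $p=2$, then $\kappa\equiv2=1/t_0$. Let $p\ne2$, so that $1/t_0>2$, and consider
$$U=\{(a,t)\in\mathbb R\times[t_1,t_0]:\kappa(a,a+t,a+1)\ge1/t_0\}.$$
By Lemma 2.1(i), some triple of ratio $t_0$ satisfies $(b-a)(j(c)-j(a))=d(b,a)$, that is, $\kappa=1/t_0$. So $U\neq\emptyset$. The set $U$ is compact, because $\kappa(a,a+t,a+1)\to2$ uniformly in $t$ as $|a|\to\infty$.

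Choose $(a,t)\in U$ with least $t$, put $c=a+t$ and $b=a+1$, and suppose that $t>t_1$. We obtain a contradiction by perturbing the triple so that its ratio decreases and $\kappa$ increases.

Let $m=(j(c)-j(a))/t$ be the mean of $j'$ on $[a,c]$. Put $X_a=j'(a)/m$ and $X_c=j'(c)/m$, with $j'(0)=\infty$ if $p<2$. Whenever the relevant quantity is finite,
$$\partial_c\log\kappa=\frac{X_c-1}{t},\qquad\partial_a\log\kappa=(1-X_a)\frac{1-2t}{t}+X_a(\kappa-2).$$
Recall that $t<1/2$ and $\kappa>2$. If $X_c<1$, we decrease $c$. If $X_a\le1$, we increase $a$.

There remains the case $X_a>1$, $X_c\ge1$. Since $j'(u)=(p-1)|u|^{p-2}$, this forces $p>2$ and $a<0<c$. In particular $j'\ge m$ on $[c,b]$, and so
$$2d(b,a)-m=2\int_a^b(b-u)(j'(u)-m)\,du\ge2\int_a^c(b-u)(j'(u)-m)\,du=2\int_a^c\Big(\frac{a+c}2-u\Big)j'(u)\,du.$$
If $|a|\ge c$, the last integral is nonnegative, as one sees by pairing points symmetric about $(a+c)/2$. This gives $\kappa=m/d(b,a)\le2$, which is false. Hence $|a|<c$ and $X_c>X_a$. Now move $(a,c,b)$ in the direction $(1,1-2t,0)$. The derivative of the ratio is $-t$, while that of $\log\kappa$ is
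$$(X_c-X_a)\frac{1-2t}{t}+X_a(\kappa-2)>0.$$
This completes the step.

**Step 2.** *A dilate of one of these triples satisfies (2.3).*

For a triple from Step 1 with ratio $t$, put $Q=(b-a)(j(c)-j(a))$. The three quantities in (2.3) are $tQ$, $(1-t)Q$ and $d(b,a)\le t_0Q/t$. By dilation, $Q$ can be given any positive value.

If $\theta>2t_0$, take $t=t_0$ and $Q$ slightly larger than $(2\theta-\theta^2)/(1-t_0)$. This works because $t_0(2-\theta)<\theta(1-t_0)$ and $2\theta-\theta^2\le1$.

If $\theta\le2t_0$, take $Q=2\theta$ and $t$ slightly smaller than $\theta/2$. The bound on $d(b,a)$ is then close to $4t_0\le1/(1-t_0)<\lambda$. ■

**Lemma 2.3.** *Let $(y_i,v_i)$, $1\le i<n$, be a monotone family in a Euclidean space, with $\langle y_i-w,v_i\rangle\ge s>0$ for all $i$. Let $\Gamma$ be a continuous vector field on $\operatorname{conv}\{w,y_1,\dots,y_{n-1}\}$. Then there are a point $y'$ in this set and $\theta\in[0,1]$ such that $v'=\Gamma(y')$ satisfies*
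$$\langle y'-y_i,v'-v_i\rangle\ge\theta^2s\quad(1\le i<n),\qquad\langle y'-w,v'\rangle\ge(1-\theta)^2s.$$

*Proof.* Put $(y_0,v_0)=(w,0)$. For a probability vector $\mu=(\mu_0,\dots,\mu_{n-1})$, let $y=\sum\mu_iy_i$, $v=\Gamma(y)$ and $\theta=\mu_0$. Define
$$G_0(\mu)=\langle y-w,v\rangle-(1-\theta)^2s,\qquad G_i(\mu)=\langle y-y_i,v-v_i\rangle-\theta^2s\quad(i\ge1).$$
Then
$$\sum_i\mu_iG_i(\mu)=\frac12\sum_{i,k}\mu_i\mu_k\langle y_i-y_k,v_i-v_k\rangle-\theta(1-\theta)s\ge0,$$
since the terms with exactly one index equal to $0$ contribute at least $\theta(1-\theta)s$. Thus every $\mu$ has an index $i$ in its support with $G_i(\mu)\ge0$. By the Knaster–Kuratowski–Mazurkiewicz theorem, the closed sets $\{G_i\ge0\}$ have a common point. ■

**Lemma 2.4.** *For a finite monotone family $(y_i,v_i)$ in $E\times E^*$, there is a Lipschitz function $f:E\times E\to\mathbb R$ satisfying (A1)–(A4) such that $f(y_i,y)\ge\langle y-y_i,v_i\rangle$ for all $i$ and all $y\in E$.*

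*Proof.* Let $\ell=\max\|v_i\|$ and
$$G(x,y)=\max_\mu\Big\{\sum_i\mu_i\langle y-y_i,v_i\rangle-\ell\,\Big\|x-\sum_i\mu_iy_i\Big\|\Big\},$$
where $\mu$ runs over probability vectors. This function is Lipschitz, concave in $x$ and convex in $y$. Hence $f(x,y)=\frac12(G(x,y)-G(y,x))$ satisfies (A1)–(A4).

Clearly $G(y_k,y)\ge\langle y-y_k,v_k\rangle$. With $y_\mu=\sum\mu_iy_i$, monotonicity gives
$$\sum_i\mu_i\langle y_k-y_i,v_i\rangle\le\langle y_k-y_\mu,v_k\rangle\le\langle y_k-y,v_k\rangle+\ell\|y-y_\mu\|.$$
So $G(y,y_k)\le\langle y_k-y,v_k\rangle$, and the assertion follows. ■

## 3. MAIN RESULTS

From now on $E$ is an infinite-dimensional real $L_p$ space, such as $\ell_p$ or $L_p[0,1]$. We first build the resisting oracle in finite dimensions. The functions $\chi_n$ below will account for the factor $\|x\|^{2-p}$ in $J$.

**Lemma 3.1.** *Let $r_1,\dots,r_N>0$, $\lambda>1/\vartheta_p$ and $0<s<1$. There are a finite set $I$, a compact box $Y\subset\mathbb R^I$, a point $\bar y\in Y$ and $\eta>0$ with the following property.*

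*Suppose that in round $n=1,\dots,N$ we are handed $\xi_n\in\mathbb R^I$ and a continuous function $\chi_n:Y\to[1-\eta,1+\eta]$, both of which may depend on our earlier replies. Then we can reply with points $y_n\in Y$, and finally choose $w\in Y$, so that the vectors $v_n=(\xi_n-\chi_n(y_n)j(y_n))/r_n$ satisfy:*

(a) *the family $(y_n,v_n)$ is monotone;*

(b) *$\langle y_n-w,v_n\rangle\ge s$ for all $n$;*

(c) *$\langle w-\bar y,j(\bar y)\rangle=0$ and $d(w,\bar y)\le\lambda\sum_nr_n$.*

*Proof.* Put $\gamma=s^{1/(2N)}$, $s_n=\gamma^{2n}$ and $\rho_n=r_ns_{n-1}$.

**Step 1.** *Choice of $I$, $\bar y$ and $Y$.*

By Lemma 2.2 and compactness, there are finitely many triples and $\varepsilon>0$ such that, for each $\theta\in[1-\gamma,1]$, one of the triples satisfies all of (2.3) with margin $\varepsilon$. For round $n$, dilate these triples by $\rho_n^{1/p}$. This multiplies the three quantities in (2.3) by $\rho_n$.

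To each round and each of its triples $(a,c,b)$ assign a separate block of $M\ge2(N+1)$ coordinates, and let $\bar y=a$ on that block. Let $I$ be the union of the blocks. Let $Y$ be the cube centered at $\bar y$ whose half-width is the largest of the numbers $b-a$.

**Step 2.** *Each block contains a nearly coordinate vector orthogonal to all queries so far.*

Consider a block of round $n$. Let $P$ be the orthogonal projection of $\mathbb R^M$ onto the span of the constant vector and the restrictions of $\xi_1,\dots,\xi_n$. Its trace is at most $N+1$, so some diagonal entry $\pi=P_{kk}$ is at most $(N+1)/M$. Let $\delta_k$ be the $k$th coordinate vector, and put $e=(\delta_k-P\delta_k)/(1-\pi)$, extended by zero outside the block. Then $e$ has sum zero and is orthogonal to $\xi_1,\dots,\xi_n$. Its coordinates satisfy
$$e^k=1,\qquad\sum_{l\ne k}(e^l)^2=\frac{\pi}{1-\pi}\le\frac{2(N+1)}M,\qquad\sum_{l\ne k}|e^l|\le\sqrt{2(N+1)}.$$

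Put $\Delta=j(\bar y+(c-a)e)-j(\bar y)$. These bounds and the continuity of $j$ show that
$$\langle e,\Delta\rangle\to j(c)-j(a),\qquad d(\bar y+(b-a)e,\bar y)\to d(b,a)$$
as $M\to\infty$, uniformly in the $\xi_i$. Fix $M$ so large that, whenever the triple is the one selected for $\theta$,
$$\begin{gathered}(c-a)\langle e,\Delta\rangle\le(\theta^2-\varepsilon/2)\rho_n,\qquad(b-c)\langle e,\Delta\rangle\ge(2\theta-\theta^2+\varepsilon/2)\rho_n,\\ d(\bar y+(b-a)e,\bar y)\le\lambda\rho_n.\end{gathered}\tag{3.1}$$
Then fix $\eta>0$ so small that
$$\eta\,|\langle y-\tilde y,j(u)\rangle|\le\tfrac{\varepsilon}{4}\min_n\rho_n\qquad(y,\tilde y,u\in Y).\tag{3.2}$$

**Step 3.** *The replies can be chosen inductively.*

Start with $w_0=\bar y$. After round $n$ we maintain the following properties:

- $y_1,\dots,y_n,w_n$ lie in $Y$ and agree with $\bar y$ on the blocks of later rounds;
- the family $(y_i,v_i)_{i\le n}$ is monotone, and $\langle y_i-w_n,v_i\rangle\ge s_n$ for $i\le n$;
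- $\langle w_n-\bar y,j(\bar y)\rangle=0$ and $d(w_n,\bar y)\le\lambda\sum_{i\le n}r_i$.

In round $n$, apply Lemma 2.3 with $w_{n-1}$, $s_{n-1}$ and $\Gamma(y)=(\xi_n-\chi_n(y)j(y))/r_n$. This gives $y'$, $v'$ and $\theta$. If $\theta<1-\gamma$, take $y_n=y'$ and $w_n=w_{n-1}$. All the properties persist, because $(1-\theta)^2s_{n-1}\ge s_n$.

Otherwise take the triple of round $n$ selected for $\theta$, and the vector $e$ on its block. Put
$$y_n=y'+(c-a)e,\qquad w_n=w_{n-1}+(b-a)e.$$
The points $y'$, $w_{n-1}$ and $y_i$ $(i<n)$ are constant and equal to $a$ on this block. Hence $y_n,w_n\in Y$, and $e$ is orthogonal to $v'$ and to $v_1,\dots,v_{n-1}$. Moreover,
$$r_nv_n=r_nv'-\Delta+\zeta,\qquad\zeta=(\chi_n(y')-1)j(y')-(\chi_n(y_n)-1)j(y_n),$$
and $\Delta$ is supported on the block. Lemma 2.3, (3.1) and (3.2) now give, for $i<n$,
$$r_n\langle y_n-y_i,v_n-v_i\rangle=r_n\langle y'-y_i,v'-v_i\rangle-(c-a)\langle e,\Delta\rangle+\langle y_n-y_i,\zeta\rangle\ge0.$$
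They also give
$$r_n\langle y_n-w_n,v_n\rangle=r_n\langle y'-w_{n-1},v'\rangle+(b-c)\langle e,\Delta\rangle+\langle y_n-w_n,\zeta\rangle\ge\rho_n=r_ns_{n-1}.$$
For $i<n$ we have $\langle y_i-w_n,v_i\rangle=\langle y_i-w_{n-1},v_i\rangle$. Finally, $\langle e,j(\bar y)\rangle=0$, and $d(\cdot,\bar y)$ increases by at most $\lambda\rho_n\le\lambda r_n$. The induction is complete, and $w=w_N$ has the required properties. ■

**Theorem 3.1.** *Let $R,r_1,\dots,r_N>0$ and $0<\vartheta<\vartheta_p$. There is $x_0\in E$ such that, for every deterministic $N$-step method, some admissible problem with $C=E$, $A=0$ and Lipschitz $f$ gives*
$$\operatorname{Gap}_R(\hat x)\ge\frac{\vartheta R}{2(r_1+\dots+r_N)}.$$

*Proof.* Choose $\lambda>1/\vartheta_p$ and $s<1$ with $s^2/\lambda\ge\vartheta$, and take $I,Y,\bar y,\eta$ from Lemma 3.1. Put $\beta=sR/(2\lambda\sum r_n)$.

**Step 1.** *The model of Lemma 3.1 embeds in $E$.*

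Choose disjointly supported unit vectors $g_*$, $g_0$ and $g_i$ $(i\in I)$ in $E$. For large $L$ put $\sigma=(\beta L^{p-2})^{1/2}$, and define
$$[t,y]=\sigma\Big(Lg_*+tg_0+\sum_{i\in I}y^ig_i\Big),\qquad\chi(t,y)=\Big(\frac{\|[t,y]\|}{\sigma L}\Big)^{2-p}.$$
The coordinate $t$ will be $0$ in this proof; it is needed in Section 4. As $L\to\infty$, we have $\chi\to1$ uniformly for bounded $(t,y)$.

For $x\in E$ put $\xi^i(x)=\sigma\beta^{-1}\langle g_i,Jx\rangle$ for $i\in I\cup\{0\}$, and let $\xi(x)=(\xi^i(x))_{i\in I}$. The formula for $J$ yields
$$\xi^0([t,y])=\chi(t,y)j(t),\qquad\xi([t,y])=\chi(t,y)j(y),\tag{3.3}$$
$$\langle[t,y]-[t',y'],Jx\rangle=\beta\big((t-t')\xi^0(x)+\langle y-y',\xi(x)\rangle\big).\tag{3.4}$$

Suppose that $w\in Y$ satisfies (c) of Lemma 3.1. Then $\langle[t,w]-[t,\bar y],J[t,\bar y]\rangle=0$ and $\|[t,w]\|^p-\|[t,\bar y]\|^p=p\sigma^pd(w,\bar y)$. Therefore, for fixed $t$ and large $L$, uniformly in such $w$,
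$$\phi([t,w],[t,\bar y])=\|[t,w]\|^2-\|[t,\bar y]\|^2=(2+o(1))\,\beta\,d(w,\bar y)<R.\tag{3.5}$$
Fix $L$ so that (3.5) holds for $t=0$ and $|\chi(0,\cdot)-1|\le\eta$ on $Y$. Put $x_0=[0,\bar y]$.

**Step 2.** *The queries receive monotone answers.*

When the method queries $x_n$, hand $\xi_n=\xi(x_n)$ and $\chi_n=\chi(0,\cdot)$ to Lemma 3.1. Answer with $u_n=[0,y_n]$, and put $u_n^*=(Jx_n-Ju_n)/r_n$. After round $N$ let $\hat w=[0,w]$. By (3.3)–(3.5), the family $(u_n,u_n^*)$ is monotone, and
$$\langle u_n-\hat w,u_n^*\rangle\ge\beta s,\qquad\phi(\hat w,x_0)<R.$$

**Step 3.** *These answers come from an admissible problem with a large gap.*

Let $\hat x$ be the output, and let $W$ be the span of $\hat x-\hat w$ and the vectors $u_n-\hat w$. Since $E$ is infinite-dimensional, there is $g\notin W$ annihilated by every $u_n^*$. Scale it down so that $z=\hat w+g$ satisfies $\phi(z,x_0)\le R$. Choose $z^*\in E^*$ vanishing on $W$ with $\langle g,z^*\rangle=-\beta s$. Then
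$$\langle u_n-z,u_n^*\rangle\ge\beta s=\langle u_n-z,z^*\rangle=\langle\hat x-z,z^*\rangle.$$
So the family remains monotone when $(z,z^*)$ and $(z,0)$ are added.

Let $f$ be the bifunction that Lemma 2.4 gives for this enlarged family. The inequality $f(u_n,y)\ge\langle y-u_n,u_n^*\rangle$ is (1.2), so $K_{r_n}x_n=u_n$. The method therefore makes exactly these queries on this problem, and returns $\hat x$. The pair $(z,0)$ shows that $z\in EP$, so the problem is admissible. The pair $(z,z^*)$ gives
$$\operatorname{Gap}_R(\hat x)\ge f(z,\hat x)\ge\beta s=\frac{s^2R}{2\lambda\sum r_n}.\qquad■$$

For the matching upper bound we show that, away from the origin, a step can be over-relaxed by almost the factor $1/\vartheta_p$.

**Lemma 3.2.** *Let $0<\delta<1/2$ and $\lambda=1+(1-2\delta)(1/\vartheta_p-1)$. If $\phi(u,x)\le\delta^2\|u\|^2$ and $Jx^+=(1-\lambda)Jx+\lambda Ju$, then $\phi(u,x^+)\le\phi(u,x)$.*

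*Proof.* If $u=0$, then $x=x^+=0$. Otherwise, by homogeneity, let $\|u\|=1$. Put
$$m_0=1/\vartheta_p-1\le1,\quad\rho=1-2\delta,\quad m=\rho m_0,\quad\zeta=Ju,\quad g=Ju-Jx,\quad c=\langle u,g\rangle.$$
Then $Jx=\zeta-g$ and $Jx^+=\zeta+mg$. Since $\|x\|\ge|1-c|$, we have $\phi(u,x)=\|x\|^2-1+2c\ge c^2$. Thus $|c|\le\delta$. With $e(t)=\|\zeta+tg\|-1-tc\ge0$, a direct computation gives
$$\phi\big(u,J^{-1}(\zeta+tg)\big)=2e(t)+(tc+e(t))^2.\tag{3.6}$$

Let $g'=g-c\zeta$, so that $\langle u,g'\rangle=0$. The function $e_0(t)=\|\zeta+tg'\|-1$ is convex and vanishes at $0$. Apply (1.4) pointwise, with exponent $q$, to $a=\zeta-tg'$ and $b=\zeta+m_0tg'$. Since $\vartheta_q=\vartheta_p$, the intermediate point is $\zeta$, and the derivative there is $u$. Integration gives
$$e_0(m_0t)\le e_0(-t)\qquad(t\in\mathbb R).$$

Now $e(t)=(1+tc)\,e_0\big(t/(1+tc)\big)$ whenever $1+tc>0$. The number $k=\rho(1-c)/(1+mc)$ lies in $[0,1]$, because $|c|(\rho+m)\le2\delta$. Hence
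$$e(m)=(1+mc)\,e_0\Big(\frac{km_0}{1-c}\Big)\le\rho(1-c)\,e_0\Big(\frac{m_0}{1-c}\Big)\le\rho(1-c)\,e_0\Big(\frac{-1}{1-c}\Big)=\rho\,e(-1).$$
Substituting into (3.6) and using $m\le1$, we obtain
$$\phi(u,x^+)-\phi(u,x)\le-4\delta e(-1)+4|c|e(-1)\le0.\qquad■$$

**Theorem 3.2.** *For a constant step $r$, we have $\limsup_{N\to\infty}N\mathcal G_N\le\vartheta_pR/(2r)$.*

*Proof.* Fix $\delta$ and $\lambda$ as in Lemma 3.2. Starting from $x_1=x_0$, iterate
$$u_n=K_rx_n,\qquad Jx_{n+1}=(1-\lambda_n)Jx_n+\lambda_nJu_n.\tag{3.7}$$
Take $\lambda_n=\lambda$ if $\phi(u_n,x_n)\le\delta^2\|u_n\|^2$. Otherwise take $\lambda_n=1$ and call $n$ *exceptional*.

**Step 1.** *Every weighted average of consecutive $u_n$ obeys a telescoping bound.*

Let $d_n=\phi(u_n,x_n)-\phi(u_n,x_{n+1})$. By Lemma 3.2, $d_n\ge0$. For exceptional $n$ we have $d_n=\phi(u_n,x_n)$. For $z\in C$, (2.2), (1.2) and the monotonicity of $F$ give
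$$\phi(z,x_n)-\phi(z,x_{n+1})=d_n+2\lambda_n\langle z-u_n,Ju_n-Jx_n\rangle\ge d_n+2r\lambda_nF(z,u_n).$$
Take for $z$ a solution $w$ with $\phi(w,x_0)\le R$. This shows that $\phi(w,x_n)\le R$ for all $n$, and that $\sum d_n\le R$.

For $k<l$ let $\bar u_{k,l}$ be the average of $u_k,\dots,u_{l-1}$ with weights $\lambda_n$. By the convexity of $F(z,\cdot)$,
$$F(z,\bar u_{k,l})\le\frac{\phi(z,x_k)-\phi(z,x_l)}{2r\sum_{k\le n<l}\lambda_n}\qquad(z\in C).\tag{3.8}$$

**Step 2.** *One of these averages has a small gap.*

If at most $\delta N$ of the indices $1,\dots,N$ are exceptional, return $\bar u_{1,N+1}$. By (3.8), its gap is at most $R/(2r\lambda(1-\delta)N)$.

Otherwise, at least $\delta N/2$ exceptional indices satisfy $\phi(u_n,x_n)\le2R/(\delta N)$. For these, (2.1) and the definition of an exceptional index give
$$\|x_n\|\le(1+\delta^{-1})\phi(u_n,x_n)^{1/2}\le\varepsilon_N\sqrt R,\qquad\varepsilon_N=\big(8/(\delta^3N)\big)^{1/2}.$$
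Let $N$ be so large that $\varepsilon_N\le1$ and $\delta N\ge4$. Let $k$ and $l$ be the first and last such indices, so that $l-k\ge\delta N/4$. Return $\bar u_{k,l}$.

If $\phi(z,x_0)\le R$, then (2.1) gives
$$\|z\|\le\|x_0\|+\sqrt R\le\|w\|+2\sqrt R\le\|x_k\|+3\sqrt R\le4\sqrt R.$$
Consequently
$$\phi(z,x_k)-\phi(z,x_l)\le\|x_k\|^2+2\|z\|(\|x_k\|+\|x_l\|)\le17\varepsilon_NR.$$
By (3.8), the gap is at most $34\varepsilon_NR/(r\delta N)$, which is $o(1/N)$.

Both estimates are uniform over admissible data. So $\limsup N\mathcal G_N\le R/(2r\lambda(1-\delta))$, and we let $\delta\downarrow0$. ■

Theorems 3.1 and 3.2 together give the announced constant.

**Corollary 3.1.** *In every infinite-dimensional real $L_p$ space, $1<p<\infty$, and for every constant step $r>0$,*
$$\mathcal G_N\ge\frac{\vartheta_pR}{2rN}\quad(N\ge1),\qquad\lim_{N\to\infty}N\mathcal G_N=\frac{\vartheta_pR}{2r}.$$

**Remark 3.1.** For $p=2$ one may always take $\lambda_n=2$ in (3.7), since then $d_n=0$. Thus $\mathcal G_N=R/(4rN)$ for every $N$. For $p\ne2$ we do not claim equality at finite $N$. The worst case includes the choice of $x_0$, and our hard instances have $\|x_0\|^2$ much larger than $R$. Randomized methods are not covered.

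## 4. APPLICATIONS

Theorem 1.1 does not require the domain of $T$ to lie in $C$. With $f=0$, $A=0$ and $S=\widetilde S=I$, algorithm (1.3) therefore finds a point of $C\cap T^{-1}0$ by evaluating $J_{r_n}$ at points of $C$. The following estimate is implicit in Steps 1 and 2 of Liou's proof.

**Lemma 4.1.** *For algorithm (1.3) and any $w\in\Omega$,*
$$\min_{0\le n<N}\phi(J_{r_n}x_n,x_n)\le\frac{\phi(w,x_0)}N.\tag{4.1}$$

*Proof.* Since $x_{n+1}\in C_{n+1}\cap D_{n+1}$, two applications of (2.2) give
$$\phi(\widetilde x_n,x_n)\le\phi(x_{n+1},x_n)\le\phi(x_{n+1},x_0)-\phi(x_n,x_0).$$
Sum over $n<N$. By [14, Remark 3.1], $w\in C_N\cap D_N$, so $\phi(x_N,x_0)\le\phi(w,x_0)$. ■

When $C=E$ is a Hilbert space, the inclusion $0\in Tx$ can be solved with residual of order $N^{-2}$ in this measure [10, 13]. We show that one known affine constraint rules out such acceleration in every infinite-dimensional $L_p$, and leaves little room even in the constant. Methods are defined as in Section 1, with $J_r$ in place of $K_r$. Queries outside $C$ are allowed.

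**Theorem 4.1.** *Let $E$ be an infinite-dimensional real $L_p$ space, let $r,R>0$, $N\ge1$ and $0<\vartheta<\vartheta_p$, and put $p_*=\min\{p,q\}$. There are a closed affine subspace $C$, which is a hyperplane if $E=\ell_p$, and a point $x_0\in C$ with the following property.*

*For every deterministic $N$-step method there is a maximal monotone $T$, having a zero $\hat w\in C$ with $\phi(\hat w,x_0)\le R$, such that every query $x_n$ lying in $C$ satisfies*
$$\phi(J_rx_n,x_n)\ge\frac{\vartheta}{p_*}\cdot\frac RN.$$

*Proof.* Choose $\lambda>1/\vartheta_p$ and $s<1$ with $s^3/\lambda>\vartheta$. We use the embedding from Step 1 of the proof of Theorem 3.1, with $r_n=r$ and $\beta=sR/(2\lambda rN)$. In $\ell_p$, take $g_0$ to be a coordinate vector. All terms $o(1)$ refer to $L\to\infty$ and are uniform in the queries, so $L$ can be fixed in advance.

Put $\tau=(s^2r)^{1/p}$. Let $a=0$ if $p\le2$, and $a=-\tau$ if $p>2$. With $B$ the support of $g_0$, define
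$$C=\{x\in E:x=\sigma ag_0\text{ on }B\},\qquad x_0=[a,\bar y].$$

**Step 1.** *Construction of $T$.*

Given a query $x_n$ and $y\in Y$, let $t_n(y)$ minimize the strictly convex function
$$t\mapsto\frac1{2\beta}\|[t,y]\|^2-\Big(\xi^0(x_n)+\frac{rs}\tau\Big)t$$
on $[a,a+\tau]$. The minimizer is unique, and hence continuous in $y$. Hand $\xi_n=\xi(x_n)$ and $\chi_n(y)=\chi(t_n(y),y)$ to Lemma 3.1, which is permissible for large $L$. With the reply $y_n$, put
$$t_n=t_n(y_n),\qquad u_n=[t_n,y_n],\qquad u_n^*=\frac{Jx_n-Ju_n}r,\qquad\omega_n=\frac{\xi^0(x_n)-\chi(t_n,y_n)j(t_n)}r,$$
and answer the query with $u_n$. The optimality condition for $t_n$ is
$$(\omega_n+s/\tau)(t_n-t)\ge0\qquad(a\le t\le a+\tau).\tag{4.2}$$
It implies $(t_n-t_i)(\omega_n-\omega_i)\ge0$ and $(t_n-a)\omega_n\ge-s$.

After round $N$ let $\hat w=[a,w]\in C$. By (3.3), (3.4) and Lemma 3.1, the family $(u_n,u_n^*)$ is monotone, and
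$$\langle u_n-\hat w,u_n^*\rangle=\beta\big(\langle y_n-w,v_n\rangle+(t_n-a)\omega_n\big)\ge0.$$
Let $T$ be a maximal monotone extension of this family together with $(\hat w,0)$. Then $J_rx_n=u_n$ and $0\in T\hat w$. By (3.5), $\phi(\hat w,x_0)\le R$.

**Step 2.** *Every query in $C$ has a large residual.*

Let $x=x_n\in C$. We may assume that $\phi(u_n,x)\le R$. Since $\|u_n\|=(1+o(1))\sigma L$ and $\sigma L\to\infty$, (2.1) gives $\|x\|=(1+o(1))\sigma L$. Hence $\xi^0(x)=j(a)+o(1)$. Since $j(a+\tau)-j(a)=\tau^{p-1}$, we get
$$r(\omega_n+s/\tau)\ge-\tau^{p-1}+\tau^{p-1}/s-o(1)>0.$$
By (4.2), $t_n=a+\tau$.

If $p\le2$, then $Jx$ vanishes on $B$, and $\|u_n1_B\|=\sigma\tau$. Therefore
$$\phi(u_n,x)\ge\|u_n\|^2-\|u_n1_{B^c}\|^2=\|u_n\|^2\Big(1-\big(1-(\sigma\tau/\|u_n\|)^p\big)^{2/p}\Big)=(1+o(1))\frac{2\beta\tau^p}p.$$
If $p>2$, then $u_n$ vanishes on $B$, and $\|x1_B\|=\sigma\tau$. Therefore
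$$\phi(u_n,x)\ge\|Jx\|^2-\|(Jx)1_{B^c}\|^2=\|x\|^2\Big(1-\big(1-(\sigma\tau/\|x\|)^p\big)^{2/q}\Big)=(1+o(1))\frac{2\beta\tau^p}q.$$
Finally, $2\beta\tau^p=s^3R/(\lambda N)>\vartheta R/N$. This proves the assertion for large $L$. ■

Combining this with Lemma 2.1(iii) gives the following.

**Corollary 4.1.** *Fix $N$ and a constant step $r$. Suppose that a deterministic $N$-step method in an infinite-dimensional $L_p$ space always produces a query $x_n\in C$ with $\phi(J_rx_n,x_n)\le cR/N$, whenever $T$ has a zero $w\in C$ with $\phi(w,x_0)\le R$. Then*
$$c\ge\frac{\vartheta_p}{\min\{p,q\}}\ge\frac14.$$
*In particular, no constant $c<1$ is attainable in all the spaces $\ell_p$, even if the method depends on $p$ and $C$ is a hyperplane. Thus Liou's estimate (4.1) is optimal, constant included, over the class of spaces in Theorem 1.1.*

For a fixed $p$, we do not claim that the lower bound in Corollary 4.1 is attained.

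**Example 4.1.** Let $p=4$ and $m=1/\vartheta-1\in(0,1)$. By homogeneity, it suffices to test (1.4) with $a=1-k$ and $b=1+mk$. It then reads
$$(1-m^4)k^2-4(1+m^3)k+6(1-m^2)\ge0\qquad(k\in\mathbb R).$$
The discriminant condition reduces to $m+1/m\ge1+\sqrt3$. Since $\vartheta(1-\vartheta)=1/(m+2+1/m)$, we obtain
$$\vartheta_4=\vartheta_{4/3}=\frac12+\sqrt{\frac{2\sqrt3-3}{12}}=0.6966\ldots.$$
In infinite-dimensional $L_4$ and $L_{4/3}$, the optimal gap is therefore asymptotic to $0.3483\ldots R/(rN)$. In these spaces no deterministic method with constant step improves (4.1) by a factor of $1.92$.
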